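\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Critical Data Rate for Standalone LuGre Friction Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Friction compensation based on the LuGre model needs an estimate of a state that no sensor measures. Odaba\c{s} and Morg\"ul gave a standalone observer for this purpose: it converges for every input when the velocity is available exactly and continuously. We determine how far this measurement can be reduced. We assume that the parameters and the input are known, that the product of the two damping coefficients is smaller than the product of the inertia $J$ and the bristle stiffness $\sigma_0$, and that the sensor reaches the observer through a noiseless channel of fixed bit rate. The critical rate is then the supremum, over periodic motions, of the sum of the positive Floquet exponents, divided by $\ln 2$. Below this rate, every scheme fails to estimate the friction for some bounded input and initial state. Above it, the state can be estimated exponentially fast, uniformly over all inputs and a bounded set of initial states. Without the Stribeck effect, we reduce the rate to an explicit scalar maximization and decide when it is positive. If both damping coefficients also vanish, it is about $0.508\sqrt{\sigma_0/J}$ bits per second.
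\end{abstract}

\section{Introduction}

The classical friction laws express friction as a function of velocity. They describe steady sliding, but they miss the elastic behavior of a contact before it slides. Dahl represented this behavior by an internal state \cite{Dahl}. The LuGre model \cite{LuGre} interprets that state as a bristle deflection and adds damping and the Stribeck effect. Since the deflection cannot be measured, model-based compensation relies on an observer.

Many such observers have been designed. For instance, \cite{LuGre} corrects a copy of the bristle equation with the tracking error, and \cite{Freidovich} builds the correction from a Lyapunov function of the closed loop. Both designs are tied to a controller. In contrast, Odaba\c{s} and Morg\"ul \cite{OM} introduce a \emph{standalone} observer, which converges exponentially under an arbitrary input and uses the exact velocity at every instant. Other studies replace the velocity by the position, for a presliding model in \cite{Ruderman} and for a static model with unknown coefficients in \cite{Romero}. All of them assume a real-valued measurement. We know of no earlier result on how much measured information a LuGre observer needs.

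In this paper, we answer this question for the plant of \cite{OM}, with known parameters satisfying (\ref{standing}) below, a known input and a noiseless channel of fixed rate. We define an exponent $H$ from the periodic motions of the plant. No standalone friction observer can work with fewer than $H/\ln2$ bits per second, however slowly it is allowed to converge. Conversely, every larger rate permits uniform exponential state estimation from a bounded set of initial states. Without the Stribeck effect, we compute $H$ explicitly and find that it can be positive even though the steady friction curve is monotone. With the Stribeck effect, we give explicit lower and upper bounds for $H$.

Section 2 defines the problem. Section 3 recalls the closest results, proves the lower bound, constructs a matching observer and evaluates $H$. Section 4 applies the formulas to the parameters used in \cite{OM}, and Section 5 concludes.

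\section{Problem Formulation}

We consider an inertia with velocity $w$, input $u$ and LuGre friction $F$:
\begin{align}
J\dot w&=u-F, & F&=\sigma_0z+\sigma_1\dot z+F_vw, \label{plant}\\
\dot z&=w-a(w)z, & a(w)&=\sigma_0|w|/h(w), \label{bristle}
\end{align}
where $h(w)=F_c+(F_s-F_c)e^{-(w/w_s)^2}$. The parameters are known and satisfy $J,\sigma_0,w_s>0$, $F_s\ge F_c>0$ and $\sigma_1,F_v\ge0$. Throughout the paper, we also assume
\begin{equation}\label{standing}
\sigma_1F_v<J\sigma_0 .
\end{equation}
For the parameters in \cite{OM}, the two sides are $0.0108$ and $0.572$. Let
\[
\omega^2=\frac{\sigma_0}{J},\qquad \eta=\frac{\sigma_1}{J},\qquad b=\frac{F_v}{J},\qquad c=\omega^2-b\eta>0,\qquad \bar z=\frac{F_s}{\sigma_0}.
\]
We use the state $\xi=(z,p)$, where $p=w+\eta z$. Then
\begin{equation}\label{momentum}
\dot p=u/J-cz-bp .
\end{equation}

Inputs are measurable and bounded, with no common bound imposed. Since $|z|$ cannot increase while $|z|\ge\bar z$, solutions exist for all $t\ge0$, and the strip $\mathcal Z=\{|z|\le\bar z\}$ is forward invariant. By (\ref{momentum}), $|w|$ grows at most linearly in time. The vector field is locally Lipschitz, so the flow maps are injective, open and locally bi-Lipschitz. The initial state lies in $\mathcal X_0=\{|z|\le\bar z,\ |w|\le w_0\}$ for a known $w_0>0$.

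\begin{definition}
A \emph{coder--observer} has a period $\tau>0$ and an alphabet of $N\ge1$ symbols. At each time $j\tau$, $j\ge1$, the coder sends a symbol determined by $u$ and $w$ on $[0,j\tau]$. For each input, the symbols are Borel functions of the initial state. The observer produces $\hat F(t)$ from $u$ on $[0,t]$ and the symbols sent up to time $t$. The \emph{rate} is $R=\tau^{-1}\log_2N$. The coder--observer is \emph{standalone} if $F(t)-\hat F(t)\to0$ for every input and every initial state in $\mathcal X_0$.
\end{definition}

There is no restriction on memory or computation. The case $N=1$ is an observer without a sensor. Our aim is to find the infimum $R^*$ of the rates of standalone coder--observers.

\section{Observer Structures under a Rate Constraint}

\subsection{A Brief Survey}

The observer of \cite{OM} is
\begin{equation}\label{OMobs}
\begin{aligned}
\dot{\tilde z}&=w-a(w)\tilde z+K_1(w-\tilde w),\\
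J\dot{\tilde w}&=u-\sigma_0\tilde z-\sigma_1\dot{\tilde z}-F_vw+K_2(w-\tilde w).
\end{aligned}
\end{equation}
For $\sigma_1>0$, Lemma 6 of \cite{OM} gives constant gains and a quadratic Lyapunov function for which the errors decay exponentially, with constants independent of $w(\cdot)$. Hence, starting (\ref{OMobs}) from zero gives an estimate $\tilde\xi$ such that
\begin{equation}\label{local}
|\xi(t)-\tilde\xi(t)|\le C_1e^{-\lambda t},\qquad t>0,
\end{equation}
with the same $C_1,\lambda>0$ for all inputs and all initial states in $\mathcal X_0$. If $\sigma_1=0$, the identity $\sigma_0z=u-F_vw-J\dot w$ determines the continuous function $z$ from the past of $u$ and $w$. Thus the coder has an estimate satisfying (\ref{local}) in both cases.

For linear systems, the critical data rate is the sum of the unstable exponents, measured in bits \cite{TM}. For autonomous nonlinear systems, it depends on the objective. Keeping the error small leads to topological entropy, and keeping it proportional to the initial error leads to restoration entropy \cite{MP,KMP}. These quantities can differ \cite{Kawan}. Prescribed exponential rates are treated in \cite{LM}, and inputs unknown to the estimator in \cite{SM}. The closest result to ours is \cite{BJ}. For switched linear systems with a known but arbitrary switching signal, it expresses the critical rate through a joint spectral radius.

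These theorems do not settle our problem. The plant is nonlinear, it is not differentiable at $w=0$, and its motions do not lie in a common compact set. Moreover, we require only the convergence of one scalar output, with no uniformity. An unstable motion does not by itself exclude such convergence, because nearby solutions may leave it and settle elsewhere.

\subsection{Error Dynamics and Periodic Motions}

Consider two solutions in $\mathcal Z$ with the same input. Write $e=(x,y)=\xi_1-\xi_2$ and $v=w_1-w_2=y-\eta x$. From (\ref{bristle}) and (\ref{momentum}), we obtain
\begin{equation}\label{diff}
\dot x=kv-ax,\qquad \dot y=-cx-by,
\end{equation}
where
\[
a=a(w_1),\qquad k=1-z_2\,\frac{a(w_1)-a(w_2)}{w_1-w_2}.
\]
When $w_1=w_2$, the quotient is read as $a'(w_1)$, or as $0$ if both velocities vanish. In matrix form,
\[
\dot e=A(k,a)e,\qquad A(k,a)=\begin{pmatrix}-\eta k-a&\ k\\-c&\ -b\end{pmatrix},
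\]
and the characteristic polynomial of $A(k,a)$ is
\begin{equation}\label{char}
s^2+(a+\eta k+b)s+ab+\omega^2k .
\end{equation}

Fix a number $\kappa\ge\bar z\sup_{w\ne0}|a'(w)|$. Then $\kappa\ge1$ and $|k-1|\le\kappa$. If $F_s=F_c$, we may take $\kappa=1$. The term $-ax$ can only decrease the Euclidean norm of $e$. Therefore there is $\Gamma>0$ such that
\begin{equation}\label{crude}
|e(t)|\le e^{\Gamma t}|e(0)|\quad\text{whenever } a(t)\ge0 \text{ and } |k(t)|\le1+3\kappa,
\end{equation}
even if $k$ is complex.

A \emph{profile} is a bounded measurable function $w$ on some interval $[0,T]$, $T>0$, that is nonzero almost everywhere. Together with $z(0)=z_0$, it determines $z(\cdot)$ through (\ref{bristle}). Let $\Phi$ be the transition matrix over $[0,T]$ of the linearized equation
\[
\dot e=A\bigl(1-a'(w)z,\ a(w)\bigr)e .
\]
We call the pair $(w,z_0)$ a \emph{cycle} if $z(T)=z_0$. Each profile belongs to exactly one cycle, because $z_0\mapsto z(T)$ is an affine contraction of $[-\bar z,\bar z]$. With $\rho$ denoting the spectral radius, define
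\begin{equation}\label{H}
\Lambda(\Phi)=\max\{1,\rho(\Phi),\det\Phi\},\qquad H=\sup_{\text{cycles}}\frac{\ln\Lambda(\Phi)}{T}.
\end{equation}
Since $\det\Phi>0$, $\Lambda(\Phi)$ is the product of the moduli of the eigenvalues outside the unit circle. By (\ref{crude}), $0\le H\le2\Gamma$.

The first lemma shows that a growing state difference must appear in the friction.

\begin{lemma}\label{visible}
There is $C_0>0$, depending only on the parameters, with the following property. If two solutions with the same input satisfy $|F_1-F_2|\le\theta$ on $[0,T]$, then
\[
|e(T)|\le C_0\bigl(|e(0)|+(1+T)\theta\bigr).
\]
\end{lemma}

\begin{proof}
Since $J\dot v=F_2-F_1$, we have $|v|\le\bar v:=|v(0)|+T\theta/J$ on $[0,T]$. Also, $\sigma_1\dot x+\sigma_0x=F_1-F_2-F_vv$. Hence $|x|\le\max\{|x(0)|,(\theta+F_v\bar v)/\sigma_0\}$, including the case $\sigma_1=0$. The claim follows from $y=v+\eta x$. \qed
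\end{proof}

The second lemma shows that cycles bound the expansion along all motions. It is an analogue of the Berger--Wang theorem for sets of matrices \cite{BW}. Here the matrices cannot be multiplied freely, since they depend on $z$.

\begin{lemma}\label{growth}
For every $H'>H$ there is $C\ge1$ such that, for every input and every time interval of length $T$, the flow map on $\mathcal Z$ has Lipschitz constant at most $Ce^{H'T}$ and multiplies areas by at most $Ce^{H'T}$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Call a cycle with $z_0=0$ a loop. Loops can be concatenated, so the linear span $\mathcal A$ of their matrices is an algebra. It is closed because it has finite dimension. Consider the loop that has velocity $\bar w>0$ for a time $t$ and then velocity $-\bar w$ until $z$ returns to zero.

If $t$ is fixed and $\bar w\to0$, its duration tends to $2t$ and its matrix tends to $e^{2tA(1,0)}$. Hence $I$ and $A(1,0)$ belong to $\mathcal A$. If $t=1/a(\bar w)$ and $\bar w\to\infty$, its duration tends to zero, $k$ stays bounded, and $\int a\,dt=l:=1+\ln(2-e^{-1})$. Its matrix then tends to $\operatorname{diag}(e^{-l},1)$. Thus $\mathcal A$ contains all diagonal matrices. Both off-diagonal entries of $A(1,0)$ are nonzero, so $\mathcal A=\mathbb R^{2\times2}$. Choose four loops whose matrices $Q_1,\dots,Q_4$ form a basis.

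\emph{Step 2.} Fix $\beta\in(4/5,1)$ and choose $\bar w>0$ with $h(\bar w)>\beta F_s$. The velocities $\pm\bar w$ take $z$ in bounded time from $0$ to any point of $[-\beta\bar z,\beta\bar z]$, and from any point of $[-\bar z,\bar z]$ to $0$. The matrices $B_1$ and $B_2$ of these two transfers, and their inverses, are uniformly bounded.

Take any profile of length $T$ and any $|z_0|\le\beta\bar z$. Then $Q_iB_2\Phi B_1$ is the matrix of a loop of length at most $T+T_\beta$, where $T_\beta$ does not depend on the profile or on $z_0$. By (\ref{H}), its trace and determinant have modulus at most $2e^{H(T+T_\beta)}$. Since $Y\mapsto\max_i|\operatorname{tr}(Q_iY)|$ is a norm, there is $C_\beta\ge1$ such that
\begin{equation}\label{inner}
\max\{\|\Phi\|,\det\Phi\}\le C_\beta e^{HT}\qquad\text{for }|z_0|\le\beta\bar z .
\end{equation}

\emph{Step 3.} The transfer times are unbounded as $\beta\to1$, so the remaining deflections need another argument. Fix the profile, and let $f(z_0)$ be an entry of $\Phi$ or its determinant. Since $z(t)$ is affine in $z_0$, the function $f$ is entire. For complex $|z_0|\le2\bar z$ we have $|z(t)|\le3\bar z$, so (\ref{crude}) gives $|f(z_0)|\le e^{2\Gamma T}$.

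Substitute $z_0=\beta\bar z(\zeta+\zeta^{-1})/2$ on the annulus $1\le|\zeta|\le2$. The bound (\ref{inner}) applies on the inner circle, and the bound $e^{2\Gamma T}$ on the outer one. The real points with $\beta\bar z\le|z_0|\le\bar z$ correspond to $1\le|\zeta|\le2^{\delta}$, where $\delta\in(0,1)$ and $\delta\to0$ as $\beta\to1$. Hadamard's three-circles theorem yields
\[
|f(z_0)|\le C_\beta e^{(H+2\delta\Gamma)T}\qquad\text{for }-\bar z\le z_0\le\bar z .
\]
Taking $\beta$ close to $1$, we obtain $\max\{\|\Phi\|,\det\Phi\}\le Ce^{H'T}$ for every profile and every such $z_0$.

\emph{Step 4.} Fix an input. At each time, the initial states mapped to the line $w=0$ form a null set. By Fubini's theorem, the velocity of almost every solution is therefore a profile. As a second solution tends to such a solution, the coefficients of (\ref{diff}) converge, boundedly and almost everywhere, to those of the linearized equation. Hence the flow map has derivative $\Phi$ at almost every point of $\mathcal Z$. The map is locally Lipschitz and $\mathcal Z$ is convex, which gives the Lipschitz bound. The area formula gives the other bound. \qed
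\end{proof}

\subsection{Lower Bound}

We now construct an input that defeats a given coder--observer. As in the linear theory \cite{TM}, we compare the growth of a set of possible states with the number of messages. In addition, we use the input to keep this set near an unstable cycle forever.

\begin{theorem}\label{lower}
Assume (\ref{standing}). For every coder--observer with $R<H/\ln2$, there are a bounded input and an initial state in $\mathcal X_0$ such that $w$ is bounded and
\[
\limsup_{t\to\infty}|F(t)-\hat F(t)|>0 .
\]
This remains true if the coder knows the initial state.
\end{theorem}

\begin{proof}
\emph{Step 1: the cycle.} Choose a cycle of length $T$ whose matrix $M$ satisfies $\Lambda(M)>2^{RT}$. The Fej\'er means of its profile converge to it boundedly and almost everywhere. Since $a'$ is bounded and continuous away from zero, the matrices of their cycles converge to $M$. We may therefore assume that the profile is a nonzero trigonometric polynomial $w^\circ$ of period $T$. Let $z^\circ$ be the corresponding periodic deflection.

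Let $n\in\{1,2\}$ be the number of eigenvalues of $M$ with modulus greater than one, counted with multiplicity. Let $P$ be their spectral projection, and put
\[
\mathcal C=\{e:\ |e-Pe|\le|Pe|\}.
\]
For $n=2$, this means $P=I$ and $\mathcal C=\mathbb R^2$. Call a set $S$ \emph{aligned} if all differences of its points lie in $\mathcal C$, and let $m(S)$ be the $n$-dimensional Lebesgue measure of $PS$. On a compact aligned set, $P$ is a homeomorphism onto its image, so $m$ is a finite Borel measure there.

At most $L=N2^{RT}$ symbol strings can be sent in a time interval of length $T$. Repeating the cycle replaces $M$ by a power and leaves $P$ and $\mathcal C$ unchanged. After enough repetitions, and with $T$, $M$, $L$ redefined accordingly, we have
\[
\Lambda(M)\ge16L,\qquad |Me|\ge3C_0|e|\quad(e\in\mathcal C).
\]
Also, $M$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$, and it commutes with $P$. Hence every matrix $M'$ close enough to $M$ satisfies
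\begin{equation}\label{cone}
M'e\in\mathcal C,\qquad |M'e|\ge2C_0|e|,\qquad |M^{-1}PM'e|\ge\tfrac12|Pe|\qquad(e\in\mathcal C).
\end{equation}

\emph{Step 2: the input on one block.} Put $q=\exp(-\int_0^Ta(w^\circ)\,dt)<1$ and
\[
d_1=(1+\eta)e^{\Gamma T},\qquad d_2=\frac{1+(1+\kappa)T}{1-q}\,d_1 .
\]
For $\varepsilon>0$, let
\[
U=\{\xi\in\mathcal Z:\ |w-w^\circ(0)|\le d_1\varepsilon,\ |z-z^\circ(0)|\le d_2\varepsilon\}.
\]
Let $S\subset U$ be a nonempty compact aligned set of diameter at most $\varepsilon$, and choose $\xi_*\in S$. Prescribe the velocity of the solution from $\xi_*$ as
\begin{equation}\label{steer}
w_*(t)=w^\circ(t)+(1-t/T)\bigl(w_*(0)-w^\circ(0)\bigr),\qquad 0\le t\le T .
\end{equation}
This determines its deflection $z_*$, its friction $F_*$ and the input $u=J\dot w_*+F_*$. Apply this input to all of $S$, and let $\phi$ be the flow map over the block.

The first equation of (\ref{diff}) does not involve the input, so it applies to $z^\circ-z_*$. It gives
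\[
|z_*(T)-z^\circ(0)|\le qd_2\varepsilon+(1+\kappa)Td_1\varepsilon=(d_2-d_1)\varepsilon .
\]
Moreover, $w_*(T)=w^\circ(0)$. By (\ref{crude}), every solution from $S$ stays within $d_1\varepsilon$ of $(z_*,w_*)$ in each of these two coordinates. Hence $\phi(S)\subset U$.

The same estimates show that these solutions stay within $O(\varepsilon)$ of the cycle, uniformly in $S$ and $\xi_*$. In particular, the inputs have a common bound. Since $w^\circ$ has finitely many zeros on $[0,T]$, the coefficients of (\ref{diff}) for any two of these solutions tend in $L^1$ to those of the cycle as $\varepsilon\to0$, again uniformly. Fix $\varepsilon$ so small that the transition matrix of every such pair satisfies (\ref{cone}).

Then $\phi(S)$ is aligned. The map $M^{-1}P\phi(\xi)\mapsto P\xi$ is $2$-Lipschitz, and $M$ multiplies Lebesgue measure on the range of $P$ by $\Lambda(M)$. Therefore
\begin{equation}\label{volume}
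m(\phi(S))\ge2^{-n}\Lambda(M)\,m(S)\ge4L\,m(S).
\end{equation}

\emph{Step 3: induction.} We construct the input on successive blocks $(jT,(j+1)T]$, together with sets $S_j\subset U$ of states reached from $\mathcal X_0$ at time $jT$. Each $S_j$ will be compact and aligned, with diameter at most $\varepsilon$ and $m(S_j)>0$. All its points will have produced the same symbols so far.

To start, steer the solution from the origin by (\ref{steer}) on every block. Its velocity equals $w^\circ$ after the first block, so its deflection approaches $z^\circ$. At some time $j_0T$, it satisfies both inequalities defining $U$ strictly. Since flow maps are open, the image of $\mathcal X_0$ contains a small disc in $U$ around this state. Take this disc if $n=2$, and a segment in it parallel to the range of $P$ if $n=1$. Only finitely many symbol strings can have been sent. By inner regularity, a compact subset of positive measure has a common string, and we take it as $S_{j_0}$.

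Given $S_j$, apply Step 2 on the next block. The new symbols divide $\phi(S_j)$ into at most $L$ Borel sets. By (\ref{volume}), one of them, $S'$, has $m(S')\ge4m(S_j)$. All solutions ending in $S'$ receive the same estimate $\hat F$ throughout the block. Put $\theta=\varepsilon/(4C_0(1+T))$. Call a point of $S'$ \emph{missed} if its solution has $|F-\hat F|>\theta$ at some time in the closed block. The missed points form a relatively open subset of $S'$. There are two cases.

\begin{enumerate}
\item If the missed points have positive measure, let $S_{j+1}$ be a compact set of missed points with positive measure and diameter at most $\varepsilon$.
\item Otherwise, let $S_{j+1}\subset S'$ be a compact set without missed points such that $m(S_{j+1})\ge2m(S_j)$. Two solutions ending in it satisfy $|F_1-F_2|\le2\theta$ on the block. With time measured from the start of the block, Lemma \ref{visible} and (\ref{cone}) give
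\[
|e(T)|\le\tfrac12|e(T)|+2C_0(1+T)\theta .
\]
Hence the diameter of $S_{j+1}$ is again at most $\varepsilon$.
\end{enumerate}

The numbers $m(S_j)$ are positive and bounded, so the first case occurs infinitely often. The initial states leading to the sets $S_j$ form a decreasing sequence of nonempty compact subsets of $\mathcal X_0$. Choose a point in their intersection. Under the bounded input just constructed, its solution stays near the cycle, and $|F-\hat F|>\theta$ at some time in infinitely many blocks. We used only that the symbols are causal in $u$ and Borel in the initial state, which proves the last assertion. \qed
\end{proof}

\begin{remark}
The failure is not caused by a lack of excitation. After an initial interval, the velocity stays as close as we wish to a nonzero periodic function. It then satisfies the excitation condition of Lemma 2 in \cite{OM}, under which even an uncorrected copy of (\ref{bristle}) converges when it is given the exact velocity.
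\end{remark}

\subsection{Proposed Observer}

To match Theorem \ref{lower}, we place the observer (\ref{OMobs}) at the sensor and transmit its estimate with a shrinking quantizer, in the manner of \cite{BL,LM}. We count quantizer cells by area and perimeter, so the flow need not be close to a linear map on a cell.

\begin{theorem}\label{upper}
Assume (\ref{standing}). For every $R>H/\ln2$, there is a standalone coder--observer of rate at most $R$. It also produces a state estimate $\hat\xi$, and there are $C_2,\alpha>0$ such that
\[
|\xi(t)-\hat\xi(t)|\le C_2e^{-\alpha t},\qquad |F(t)-\hat F(t)|\le C_2(1+|w(t)|)e^{-\alpha t}
\]
for all inputs and all initial states in $\mathcal X_0$. Consequently,
\[
R^*=H/\ln2 .
\]
\end{theorem}

\begin{proof}
Choose $H'\in(H,R\ln2)$ and take $C$ from Lemma \ref{growth}. Put $g=Ce^{H'\tau}$ and $N=\lceil84g\rceil$. Choose $\tau\ge(\ln2)/\lambda$ so large that $\tau^{-1}\log_2N\le R$. Let $r_j=2^{-j}r_0$, where $r_0\ge4C_1$ and $\mathcal X_0\subset[-r_0,r_0]^2$ in the coordinates $(z,p)$. By (\ref{local}), the coder knows $\xi(j\tau)$ within $r_j/4$ for $j\ge1$.

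Both ends of the channel maintain a rectangle $D_j$ containing $\xi(j\tau)$. It is the intersection of $\mathcal Z$ with a closed square of side $2r_j$ parallel to the axes, starting with $[-r_0,r_0]^2$. At time $(j+1)\tau$, both know the flow map $\phi$ of the last period. They list, in a fixed order, the half-open cells of a square grid of side $r_{j+1}$ that meet $\phi(D_j)$.

By Lemma \ref{growth}, $\phi(D_j)$ has area at most $16gr_{j+1}^2$, so it contains at most $16g$ cells. Every other listed cell meets its boundary. This boundary lies in $\phi(\partial D_j)$, a curve of length at most $16gr_{j+1}$. Cut the curve into at most $17g$ arcs of length at most $r_{j+1}$. Each arc meets at most four cells. Thus the list has at most $84g\le N$ entries.

The coder sends the index of the first listed cell within $r_{j+1}/4$ of $\tilde\xi((j+1)\tau)$ in the maximum norm. Such a cell exists, since the cell of the true state qualifies. In the same norm, the true state is within $r_{j+1}$ of the center of the chosen cell. The square of side $2r_{j+1}$ with this center defines $D_{j+1}$.

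On $[j\tau,(j+1)\tau)$, the observer integrates (\ref{plant})--(\ref{bristle}) from the center of $D_j$ and outputs the resulting state and friction. By Lemma \ref{growth}, the state error is at most $\sqrt2\,gr_j$. This proves the first bound with $\alpha=(\ln2)/\tau$. In the notation of (\ref{diff}),
\[
F-\hat F=\sigma_0x+\sigma_1(kv-a(w)x)+F_vv,
\]
and $a(w)\le\sigma_0|w|/F_c$ gives the second bound. Since $|w|$ grows at most linearly, the scheme is standalone. The formula for $R^*$ now follows from Theorem \ref{lower}. \qed
\end{proof}

\begin{remark}
Pointwise convergence of the friction estimate and uniform exponential convergence of the whole state have the same critical rate. This rate does not depend on $w_0$. An additional sensor that gave $z$ to the coder would not reduce it.
\end{remark}

\subsection{Evaluation of the Critical Rate}

Every cycle gives a lower bound for $H$. For steady sliding at $w>0$, we have $z=h(w)/\sigma_0$, and hence
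\begin{equation}\label{steady}
k=wh'(w)/h(w),\qquad a=\sigma_0w/h(w).
\end{equation}
Thus $H$ is at least the real part of each root of (\ref{char}) with these coefficients. The constant term of (\ref{char}) has the sign of $F_v+h'(w)$. Therefore $R^*>0$ whenever the steady friction curve has a negative slope somewhere.

For an upper bound, we follow the method of the most destabilizing switching law for planar systems \cite{PR,ML}. On $x\ge0$, the right side of the first equation of (\ref{diff}) is at most $v+\kappa|v|$. Accordingly, let $e^*=(x^*,y^*)$ solve
\begin{equation}\label{extremal}
\dot x=v+\kappa|v|,\qquad \dot y=-cx-by,\qquad e^*(0)=(0,1).
\end{equation}
Put $k_\pm=1\pm\kappa$, and let $\nu_0$ be the larger root of
\[
\pi_0(s)=s^2+(b+\eta k_-)s+\omega^2k_- .
\]
Since $k_-\le0$, we have $\nu_0\ge0$, and the other root is nonpositive. Define
\begin{equation}\label{mu}
\mu=\max\Bigl\{\nu_0,\ \sup_{t:\,y^*(t)<0}\frac{\ln|y^*(t)|}{t}\Bigr\}.
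\end{equation}

\begin{lemma}\label{norm}
Under (\ref{standing}), $H\le\mu$.
\end{lemma}

\begin{proof}
Fix $\nu>\mu$. Let $\ell=cx+(b+\nu)y$ and $\Sigma=\{x\ge0,\ \ell\ge0\}\setminus\{0\}$. Write $f=(f_1,f_2)$ for the vector field (\ref{extremal}). We first show that $\Delta=f_1y-f_2x$ is positive on $\Sigma$.

Where $v\ge0$, we have $y\ge0$ and $\Delta=k_+vy+cx^2+bxy>0$. Where $v\le0$, we have $x>0$, and the slope $q=y/x$ lies in $[q_0,\eta]$ with $q_0=-c/(b+\nu)$. There,
\[
\Delta/x^2=k_-q(q-\eta)+c+bq
\]
is concave in $q$. Its values at $\eta$ and $q_0$ are $\omega^2$ and $|q_0|\pi_0(\nu)/(b+\nu)$, which are both positive. This proves $\Delta>0$.

Consequently, $e^*$ turns clockwise through $\Sigma$ and reaches the ray $\ell=0$ at a finite time $t^*$, with $y^*(t^*)<0$. The formula
\[
V_1(re^*(t))=re^{\nu t},\qquad r>0,\quad 0\le t\le t^*,
\]
defines a $C^1$ function on $\Sigma$. It satisfies $\nabla V_1\cdot e=V_1$ and $\nabla V_1\cdot f=\nu V_1$. Solving these two equations gives $\partial_xV_1=V_1\ell/\Delta\ge0$. A solution of (\ref{diff}) with $|k-1|\le\kappa$ and $a\ge0$ satisfies $\dot x\le f_1$ and $\dot y=f_2$ in $\Sigma$. Hence $\dot V_1\le\nu V_1$ there.

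Let $\gamma=e^{\nu t^*}/|y^*(t^*)|$. By (\ref{mu}), $\gamma\ge1$. Define
\[
V=\max\{V_1,\gamma y\}\ \text{ on }\Sigma,\qquad V=-\gamma y\ \text{ on }\{x\ge0,\ \ell\le0\},
\]
and extend it by $V(-e)=V(e)$. The definitions agree on $\ell=0$ and on $x=0$, where they all give $\gamma|y|$. Thus $V$ is Lipschitz, homogeneous of degree one and positive away from zero.

The piece $\gamma y$ is active in $\Sigma$ only when $y>0$, and there $\dot y\le0$. On $\{x\ge0,\ \ell\le0\}$, we have $-\dot y=cx+by\le-\nu y$. At almost every time, the derivative of $V(e(t))$ equals that of an active piece. Therefore $\dot V\le\nu V$ almost everywhere.

Applying this inequality to repetitions of a cycle gives $\rho(\Phi)\le e^{\nu T}$. Finally, $\operatorname{tr}A(k,a)\le-(b+\eta k_-)\le\nu_0$, so $\det\Phi\le e^{\nu T}$ as well. Letting $\nu\downarrow\mu$ completes the proof. \qed
\end{proof}

Without the Stribeck effect, this bound is exact. To state the result, let $\chi$ solve
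\[
\ddot\chi+(2\eta+b)\dot\chi+2\omega^2\chi=0,\qquad \chi(0)=0,\quad \dot\chi(0)=2 .
\]
Let $t_1$ be the first positive zero of $\dot\chi$, which exists because $\chi$ oscillates or tends to zero. Put
\[
X=\chi(t_1),\qquad G(s)=X\Bigl(\omega^2\int_0^se^{-br}\,dr-\eta\Bigr).
\]

\begin{theorem}\label{exact}
Assume (\ref{standing}) and $F_s=F_c$. Then
\begin{equation}\label{formula}
R^*=\sup_{s>0}\ \frac{\log_2\max\{1,G(s)\}}{t_1+s}.
\end{equation}
In particular, $R^*>0$ if and only if $Xc>b$. If $F_v=0$, then
\begin{equation}\label{lambert}
R^*=\frac{W(e^{-1}X\omega^2t_2)}{t_2\ln2},\qquad t_2=t_1+\frac{\sigma_1}{\sigma_0},
\end{equation}
where $W$ is the inverse of $s\mapsto se^s$ on $[0,\infty)$. If also $\sigma_1=0$, then
\[
R^*=\frac{2\sqrt2}{\pi\ln2}\,W\Bigl(\frac{\pi}{2}e^{-1}\Bigr)\sqrt{\frac{\sigma_0}{J}}\approx0.508\sqrt{\frac{\sigma_0}{J}} .
\]
\end{theorem}

\begin{proof}
Take $\kappa=1$, so that $k_+=2$, $k_-=0$ and $\nu_0=0$. On $[0,t_1]$, equation (\ref{extremal}) is $\dot e=A(2,0)e$, with $x^*=\chi$, $v=\dot\chi/2\ge0$ and $y^*\ge0$. This part ends at $X(1,\eta)$. Afterwards $v<0$, the equation is $\dot e=A(0,0)e$, and substitution verifies that
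\[
e^*(t_1+s)=(X,-G(s)).
\]
Hence $\mu/\ln2$ equals the right side of (\ref{formula}). Lemma \ref{norm} and Theorem \ref{upper} give the upper bound.

For the lower bound, fix $s>0$ and consider the cycle with three successive constant velocities:
\[
-\varepsilon\ \text{ for a time } t_1,\qquad \varepsilon\ \text{ for a time } s,\qquad \varepsilon^{-2}\ \text{ for a time }\varepsilon .
\]
Here $a=|w|/\bar z$ and $k=1-\operatorname{sgn}(w)z/\bar z$. Let $\varepsilon\to0$. On the third part, $\int a\,dt\to\infty$, so the final deflection, which is also $z_0$, tends to $\bar z$. The deflection changes by $O(\varepsilon)$ on the first two parts. Their matrices therefore tend to $e^{t_1A(2,0)}$ and $e^{sA(0,0)}$. The third part has vanishing duration and bounded $k$, so (\ref{diff}) and (\ref{crude}) show that its matrix tends to $\operatorname{diag}(0,1)$. The limiting product maps $(0,1)$ to $(0,-G(s))$. By continuity of the spectral radius,
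\[
H\ge\frac{\ln\max\{1,G(s)\}}{t_1+s},
\]
which proves (\ref{formula}).

The function $G$ increases to $Xc/b$, or to infinity if $b=0$. This gives the criterion for $R^*>0$. If $b=0$, put $r=s-\eta/\omega^2$. Then $H$ is the maximum of $\ln(X\omega^2r)/(t_2+r)$ over $r>0$. At the maximum, $H=1/r$, so $He^{Ht_2}=e^{-1}X\omega^2$. This is (\ref{lambert}). If also $\eta=0$, then $X=\sqrt2/\omega$ and $t_2=t_1=\pi/(2\sqrt2\,\omega)$, which gives the last formula. \qed
\end{proof}

\begin{remark}
The three parts of this cycle explain why a sensor can be necessary when the steady friction curve is monotone. During slow forward motion, nearly saturated bristles have almost no incremental stiffness. A deflection error therefore persists and accumulates as a velocity error. The short slip erases the deflection error and preserves $y$. During slow backward motion, the incremental stiffness is doubled, and the velocity error becomes a new deflection error of the opposite sign. In the limit, one round multiplies the error by $-G(s)$.
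\end{remark}

\section{Numerical Results}

We evaluate the formulas for the parameters of \cite{OM}, listed in Table \ref{params}. They give $\omega^2\approx118182$, $\eta\approx272.73$ and $b\approx8.182$. The numbers below are rounded evaluations of the formulas, and no simulation is involved.

\begin{table}[h]
\caption{Parameters of \cite{OM}, in SI units}\label{params}
\centering
\begin{tabular}{ccccccc}
\hline\hline
$J$&$\sigma_0$&$\sigma_1$&$F_v$&$F_c$&$F_s$&$w_s$\\
\hline
$0.0022$&$260$&$0.6$&$0.018$&$0.285$&$0.335$&$0.01$\\
\hline\hline
\end{tabular}
\end{table}

First, we remove the Stribeck effect by setting $F_s=F_c$. Then $t_1\approx2.415$ ms and $X\approx2.108$ ms. The supremum in (\ref{formula}) is attained near $s=17.3$ ms, where $G(s)\approx3.44$. Thus $R^*\approx90.5$ bits per second. To reach $Xc=b$, and hence $R^*=0$, the viscous coefficient would have to rise to about $0.32$, roughly eighteen times its tabulated value.

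Next, we keep the Stribeck effect. At $w=w_s$, (\ref{steady}) gives $k\approx-0.1213$ and $a\approx8.570$. The positive root of (\ref{char}) then gives $H>127.8$. For the upper bound, $\bar z\sup|a'|\approx1.2595$, so we take $\kappa=1.26$ and obtain $\nu_0\approx209.44$. The solution of (\ref{extremal}) switches once, at about $2.239$ ms. At a time $s$ after the switch,
\[
y^*\approx1.070\,e^{-146.7s}-0.477\,e^{\nu_0s}.
\]
Hence $|y^*(t)|<e^{\nu_0t}$ whenever $y^*(t)<0$, and $\mu=\nu_0$. For the plant studied in \cite{OM}, we conclude that
\[
184<R^*<303\quad\text{bits per second}.
\]

\section{Conclusion}

A standalone LuGre observer does not need the exact velocity signal. For known parameters with $\sigma_1F_v<J\sigma_0$, a known input and a noiseless channel of fixed rate, the measurement can be reduced to any rate above $H/\ln2$ and to no rate below it. Without the Stribeck effect, the limit is given by (\ref{formula}) and is approached by cycles of backward creep, forward creep and a short slip. With the Stribeck effect, (\ref{H}) is exact, but we have only bounds in explicit form. We have not decided whether the rate $R^*$ itself is sufficient. Our construction approaches it with long transmission periods, and we have not considered measurement noise or parameter errors.

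\end{document}
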